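# A Short Proof of the Guarantee for Model Predictive Control in Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

Ciocan and Farias studied an allocation scheme that repeatedly solves a linear program, treating current demand rates as if they will persist. Suppose the rates are positive parts of continuous Gaussian processes with constant positive means and concave, nondecreasing variances. They showed that, in the limit of frequent reoptimization, the scheme earns at least 0.342 of the expected revenue of a clairvoyant. We give a self-contained proof from two short lemmas. It needs no estimate of revenue lost to stockouts, no sensitivity analysis of linear programs, and no numerical integration, and it improves the constant to $\frac12-\frac1{3\pi}>0.393$. The same lemmas recover the authors' guarantees for low volatility and for their variant with known time-varying means. A separate argument shows that the best constant for the original scheme, under the assumptions above, is approximately 0.405.

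*Key words:* model predictive control; reoptimization; network revenue management; Gaussian demand

*MSC2000 subject classification:* Primary: 93E20; secondary: 90C59, 91B32

**1. Introduction.** Demand arrives at several sources at randomly varying rates. A controller routes it along the edges of a bipartite graph, and each unit routed earns revenue and uses up resources that are never replenished. Selling itineraries on an airline network and assigning impressions to advertisers are both problems of this kind.

Ciocan and Farias [4] proposed a rule that requires no model of demand. At each of $N$ equally spaced times, it assumes that the present rates will last until the horizon and follows the allocation that would then be optimal. Their main theorem [4, Theorem 3.2] states that, for a family of Gaussian rate processes of unrestricted volatility, this rule earns at least 0.342 of the clairvoyant's expected revenue as $N\to\infty$. This paper gives a simpler proof.

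**1.1. Contributions.** The proof consists of Lemma 2.1, Lemma 3.1, and one chain of inequalities in §3.4. Items (i) and (ii) below describe what it removes, and items (iii) and (iv) what it yields.

(i) *One instant at a time.* The analysis in [4] bounds total revenue. It estimates the revenue lost to stockouts in each interval, proves a balancing property for inventory, and converts the error in that property into an error in the value of each linear program [4, Lemmas 3.1–3.2 and Corollaries 3.1–3.2]. We fix a time before the horizon and bound the revenue *rate* at that time. For large $N$, no stocked resource has run out by then, so there is no stockout loss to estimate. One scaled feasible solution replaces the sensitivity analysis, and Fatou's lemma does the summation.

(ii) *An elementary Gaussian estimate.* In [4], the constant comes from a family of auxiliary concave functions and an integral inequality imported from Chen and Farias [3]; see [4, Lemmas 2.1, 3.3, and 3.4]. We bound the normal tail by its tangent at zero. All that remains is the product of the time averages of the standard deviation and its reciprocal, and symmetrization bounds this by $4/3$.

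(iii) *The guarantees.* Under the hypotheses of [4, Theorem 3.2], we obtain the constant $\frac12-\frac1{3\pi}$, together with a low-volatility bound that implies [4, Theorem 3.3]. For the scheme that uses known time-varying means, the guarantee of [4, Theorem 4.1] improves from about 0.20 to 0.22.

(iv) *The best constant.* Under the hypotheses of [4, Theorem 3.2], we determine the exact worst-case ratio. The main proof does not depend on this.

All of these results concern the limit $N\to\infty$. We do not revisit the finite-$N$ error estimate of [4].

**1.2. Literature review.** We group earlier work by what we take from it.

*Reoptimization with random rates.* The closest work is [4], and we keep its outline. The balancing idea, the Jensen upper bound, and the truncation of an optimal allocation for mean demand all come from there. So does the reduction to a truncated mean of each marginal [4, §3.5.1]. Chen and Farias [3] analyze the same demand family in a single-product pricing problem. We know their integral inequality only through its use in [4], and we do not rely on it.

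*Reoptimization with known rates.* Deterministic relaxations for network revenue management go back to Gallego and van Ryzin [5]. Jasin and Kumar [7] and Bumpensanti and Wang [2] prove bounded-loss results for re-solving policies. Tracking inventory per unit of remaining time, as we do, is a standard device in that literature.

*Inequalities for concave functions.* Our $4/3$ bound is a case of Berwald's inequality [1], in the form with negative exponents due to Gardner and Zhang [6]; see also [9]. We prove this case directly. The single-crossing comparison in Appendix A is the classical cut criterion of Karlin and Novikoff [8], and we also prove the case needed.

**2. Model.** We use the model of [4] with horizon $T=1$. This loses nothing: replacing the rates $\Lambda_t$ by $T\Lambda_{Tt}$ preserves the scheme, its revenue, and every assumption below. Vector inequalities are coordinatewise.

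*System.* There are finitely many sources $i$, edges $e$, and resources $k$. Edge $e$ leaves source $i(e)$. A unit of flow on $e$ earns $p_e\ge0$ and consumes $A_{k,e}\ge0$ units of resource $k$. The initial inventory is $x_0\ge0$. Demand arrives at source $i$ at a random rate $\Lambda_{i,t}\ge0$ that is continuous in $t$.

*Control.* At each grid time $0,1/N,\dots,(N-1)/N$, the controller uses the observed history to choose a point of
$$\mathcal Z=\Big\{z\ge0:\ \sum_{e:\,i(e)=i}z_e\le1\ \text{ for all } i\Big\},$$
and holds it until the next grid time. We write $z_t$ for the control in force at time $t$, and $d(t)=\lfloor Nt\rfloor/N$.

*Dynamics.* The flow on edge $e$ is $z_{e,t}\Lambda_{i(e),t}$, and the inventory is
$$x_{k,t}=\Big(x_{k,0}-\int_0^t\sum_eA_{k,e}\,z_{e,s}\Lambda_{i(e),s}\,ds\Big)^+ .$$
Edge $e$ is *open* at time $t$ if $x_{k,t}>0$ whenever $A_{k,e}>0$. Revenue accrues at rate
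$$r_t=\sum_{e\text{ open at }t}p_e\,z_{e,t}\Lambda_{i(e),t}.$$

**2.1. Gaussian demand.** The following is Assumption 2.1 of [4]. As in their moving average examples and the proof of their Lemma 2.1, $\lambda$ denotes the mean before truncation.

ASSUMPTION 2.1. *We have $\Lambda_{i,t}=(\bar\Lambda_{i,t})^+$, where $\bar\Lambda$ is a Gaussian process with continuous paths. Each mean $\lambda_{i,t}=\mathbb E\bar\Lambda_{i,t}$ is positive, and each variance $\sigma_{i,t}^2$ is concave and nondecreasing in $t$.*

Correlations across sources and across time are arbitrary. The next lemma contains what we need about a single source. Throughout, $\xi$ is a standard normal variable and
$$c=\frac12-\frac1{3\pi}=0.3938\ldots$$

LEMMA 2.1. *Let $\lambda\ge0$, and let $\sigma_t\ge0$ with $\sigma_t^2$ concave and nondecreasing on $[0,1]$. Let $X_t$ have the law of $(\lambda+\sigma_t\xi)^+$, and put $m=\int_0^1\mathbb EX_t\,dt$. Then*
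$$\int_0^1\mathbb E\min\{X_t,m\}\,dt\ge c\,m.$$
*If $B\ge0$ and $\sigma_t\le\sqrt{2\pi}B\lambda$ for all $t$, the same inequality holds with $1-B$ in place of $c$.*

PROOF. Concavity gives $\sigma_s^2\ge(s/t)\sigma_t^2$ for $0<s<t$. So either $\sigma\equiv0$, in which case the lemma is trivial, or $\sigma$ is positive on $(0,1]$ and
$$1\le\sigma_t/\sigma_s\le\sqrt{t/s}\qquad(0<s<t\le1).\tag{1}$$

Put $\mu=\int_0^1\sigma_t\,dt/\sqrt{2\pi}$. Since $\mathbb E\xi^+=1/\sqrt{2\pi}$, we have $\lambda\le m\le\lambda+\mu$. Hence, for $v\in[0,1]$,
$$\mathbb P(X_t>vm)\ \ge\ \mathbb P(\sigma_t\xi>v\mu)\ \ge\ \frac12-\frac{v\mu}{\sqrt{2\pi}\,\sigma_t},\tag{2}$$
where the last step holds because the normal density is at most $1/\sqrt{2\pi}$. Now $\mathbb E\min\{X_t,m\}=m\int_0^1\mathbb P(X_t>vm)\,dv$, so integrating (2) over $v$ and $t$ gives
$$\int_0^1\mathbb E\min\{X_t,m\}\,dt\ \ge\ m\Big(\frac12-\frac1{4\pi}\int_0^1\sigma_t\,dt\int_0^1\frac{ds}{\sigma_s}\Big).$$
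The function $w+1/w$ increases for $w\ge1$. Therefore (1) yields
$$\int_0^1\sigma_t\,dt\int_0^1\frac{ds}{\sigma_s}=\iint_{s<t}\Big(\frac{\sigma_t}{\sigma_s}+\frac{\sigma_s}{\sigma_t}\Big)ds\,dt\le\iint_{s<t}\Big(\sqrt{\frac ts}+\sqrt{\frac st}\Big)ds\,dt=\frac43 .$$
This proves the first claim.

For the second, $m\ge\lambda$ gives $\min\{X_t,m\}\ge X_t-(X_t-\lambda)^+$. The expected time integral of the right side is $m-\mu$, and $\mu\le B\lambda\le Bm$. □

**3. The reoptimization heuristic.** For a vector of demand rates $u\ge0$ and a vector of permitted consumption rates $b\ge0$, define
$$V(u,b)=\max\Big\{p\cdot y:\ y\ge0,\ \ Ay\le b,\ \sum_{e:\,i(e)=i}y_e\le u_i\ \text{ for all }i\Big\},$$
and write $V(u)=V(u,x_0)$. The nonnegative flows that satisfy the source constraints are exactly those of the form $y_e=z_eu_{i(e)}$ with $z\in\mathcal Z$. Thus the program $\mathrm{LP}(t,u,x)$ of [4] is $V(u,x/(1-t))$ with its objective multiplied by $1-t$.

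**3.1. The scheme.** Let $b_t=x_t/(1-t)$ be the inventory per unit of remaining time. At each grid time $\tau$, the scheme chooses $z\in\mathcal Z$ so that the *planned flow* $y_e=z_e\Lambda_{i(e),\tau}$ is optimal for $V(\Lambda_\tau,b_\tau)$. Ties may be broken by any measurable rule. We denote the scheme's revenue rate by $r^N_t$ and its revenue by $J^R_N=\int_0^1r_t^N\,dt$.

**3.2. An upper bound.** The clairvoyant benchmark of [4] is
$$J^{UB}=V\Big(\int_0^1\Lambda_t\,dt\Big).$$
No policy earns more, because the total flow it sends over open edges is feasible for this program. The function $V(\cdot)$ is nondecreasing. It is also concave, since a mixture of feasible flows is feasible for the mixed demand. By Jensen's inequality,
$$\mathbb EJ^{UB}\le V(m),\qquad\text{where } m=\int_0^1\mathbb E\Lambda_t\,dt.\tag{3}$$

**3.3. A sample-path lower bound.** The next lemma is deterministic. Its first part is a form of the balancing property of [4].

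LEMMA 3.1. *Fix a continuous nonnegative path $\Lambda$ and a time $t<1$.*

(i) *For each $\theta\in(0,1)$ and all large $N$, we have $b_s\ge\theta x_0$ for every $s\le t$.*

(ii) $\liminf_N r^N_t\ge V(\Lambda_t)$.

PROOF. Let $\delta=\max_i\sup_s|\Lambda_{i,s}-\Lambda_{i,d(s)}|$, which tends to $0$ as $N\to\infty$ by uniform continuity. The flow on each edge always lies within $\delta$ of the planned flow. Let $a$ be the sum of the columns of $A$.

(i) The plan made at a grid time $\tau$ consumes resources at rate at most $b_\tau$. So for $\tau\le s\le\min\{\tau+1/N,\,t\}$,
$$x_s\ \ge\ x_\tau-(s-\tau)(b_\tau+\delta a)\ =\ (1-s)b_\tau-(s-\tau)\delta a .$$
Dividing by $1-s\ge1-t$ gives $b_s\ge b_\tau-(s-\tau)\delta a/(1-t)$. Summing over successive intervals,
$$b_s\ge x_0-\frac{\delta a}{1-t}\qquad(s\le t).$$
This proves (i) in the coordinates with $x_{k,0}>0$. In the others it is trivial.

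(ii) Fix $\theta\in(0,1)$. For large $N$ we have $b_{d(t)}\ge\theta x_0$ by (i), and $\Lambda_{d(t)}\ge\theta\Lambda_t$ by continuity and nonnegativity. An optimal flow for $V(\Lambda_t)$, multiplied by $\theta$, is then feasible at time $d(t)$. Hence the plan $y$ made at that time satisfies $p\cdot y\ge\theta V(\Lambda_t)$.

An edge with $y_e>0$ uses only resources with $x_{k,0}>0$, so by (i) it is open at $t$. Every edge therefore earns at rate at least $p_e(y_e-\delta)$, and
$$r^N_t\ge\theta V(\Lambda_t)-\delta\sum_ep_e .$$
Let $N\to\infty$ and then $\theta\to1$. □

**3.4. The performance guarantee.** We can now prove the main result.

THEOREM 3.1. *Suppose Assumption 2.1 holds with constant means $\lambda_{i,t}=\lambda_i$. Then, for every initial inventory,*
$$\liminf_N\mathbb EJ^R_N\ \ge\ \Big(\frac12-\frac1{3\pi}\Big)\mathbb EJ^{UB}.$$
*If also $\sigma_{i,t}\le\sqrt{2\pi}B\lambda_i$ for all $i$ and $t$, the constant may be replaced by $\max\{c,1-B\}$.*

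PROOF. Let $\rho$ be the constant claimed, and let $m$ be as in (3). Choose $z^*\in\mathcal Z$ so that the flow $z^*_em_{i(e)}$ is optimal for $V(m)$. The smaller flow $z^*_e\min\{\Lambda_{i(e),t},m_{i(e)}\}$ still satisfies the resource constraints, and it takes at most $\Lambda_{i,t}$ from source $i$. It is therefore feasible for $V(\Lambda_t)$. By Lemma 2.1,
$$\int_0^1\mathbb EV(\Lambda_t)\,dt\ \ge\ \sum_ep_ez^*_e\int_0^1\mathbb E\min\{\Lambda_{i(e),t},m_{i(e)}\}\,dt\ \ge\ \rho V(m).\tag{4}$$
Since $r^N_t\ge0$, Fatou's lemma applies jointly in time and the sample path. With Lemma 3.1(ii), (4), and (3), it gives
$$\liminf_N\mathbb EJ^R_N\ \ge\ \int_0^1\mathbb EV(\Lambda_t)\,dt\ \ge\ \rho V(m)\ \ge\ \rho\,\mathbb EJ^{UB}.\qquad\square$$

Since $c>0.342$, this proves Theorem 3.2 of [4].

REMARK 3.1 (LOW VOLATILITY). Theorem 3.3 of [4] gives the larger of 0.342 and
$$\frac{1-B\big(0.853+e^{-1/(4\pi B^2)}\big)}{1+B}.$$
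For $B\le0.853$ this expression is at most $(1-B^2)/(1+B)=1-B$. For larger $B$ it is below $0.15$. Thus Theorem 3.1 implies that result as well.

**3.5. The best constant.** The tangent bound in (2) gives up little. Put
$$\kappa=\frac2{3\sqrt{2\pi}},\qquad c^*=\int_0^1\mathbb E\min\{\sqrt t\,\xi^+/\kappa,\ 1\}\,dt\approx0.405 .$$

PROPOSITION 3.1. *Over all instances satisfying Assumption 2.1 with constant means and $\mathbb EJ^{UB}>0$, the infimum of $\liminf_N\mathbb EJ^R_N/\mathbb EJ^{UB}$ is $c^*$. It is approached by instances with two sources and one resource.*

The proof is in Appendix A.

**4. The heuristic with forecasts.** Now suppose that the means $\lambda_{i,t}$ vary with time and are known. The $\beta$ reoptimization scheme of [4] mixes two controls.

The first, $z^R_t$, is the control that the scheme of §3.1 would use if it ran alone on the same demand path from inventory $x_0$. For the second, put $\bar\lambda=\int_0^1\lambda_t\,dt$ and choose $z^D\in\mathcal Z$ so that the flow $z^D_e\bar\lambda_{i(e)}$ is optimal for $V(\bar\lambda)$. Set
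$$\hat z^D_{e,t}=z^D_e\min\{\lambda_{i(e),d(t)}/\Lambda_{i(e),d(t)},\ 1\},$$
where the minimum is $1$ if the denominator vanishes. The scheme applies $(1-\beta)z^R_t+\beta\hat z^D_t$, and we denote its revenue by $J^\beta_N$.

THEOREM 4.1. *Under Assumption 2.1, for every $\beta\in[0,1]$,*
$$\liminf_N\mathbb EJ^\beta_N\ \ge\ \min\{(1-\beta)c,\ \beta/2\}\ \mathbb EJ^{UB}.$$
*For $\beta=2c/(2c+1)$, the constant is $c/(2c+1)>0.22$.*

This is [4, Theorem 4.1] with $c$ in place of 0.342. The proof, in Appendix B, again works at one fixed time.

**5. Conclusion.** The guarantee of Ciocan and Farias rests on two facts. At each time before the horizon, the scheme asymptotically earns at least what the current demand and the initial inventory permit. And each Gaussian source keeps a fixed fraction of its mean demand when its rate is capped at that mean. Two questions remain.

(i) *Finite frequency.* How large must $N$ be, as a function of the regularity of demand, for the ratio to come within a given distance of $c^*$?

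(ii) *Other policies.* In the example of Appendix A, the scheme spends inventory on cheap demand whenever valuable demand is briefly absent. Can a policy that averages past rates, still without a demand model, guarantee more than $c^*$?

**Appendix A. Proof for §3.5**

PROOF OF PROPOSITION 3.1. *Lower bound.* It suffices to prove Lemma 2.1 with $c^*$ in place of $c$, since the proof of Theorem 3.1 then applies unchanged. We may assume $\sigma\not\equiv0$. Put $g(t)=\sigma_t/\int_0^1\sigma_s\,ds$ and $g_0(t)=\frac32\sqrt t$. Integrating the first inequality of (2) over $v$ gives
$$\mathbb E\min\{X_t,m\}\ge m\,\mathbb E\min\{\sqrt{2\pi}\,\xi^+g(t),\ 1\}.\tag{A1}$$

Both $g$ and $g_0$ have integral $1$, and $g/g_0$ is nonincreasing by (1). So $g-g_0$ is first nonnegative and then nonpositive, and $\int_0^ug\ge\int_0^ug_0$ for every $u\in[0,1]$.

Fix $w\ge0$. Since $g$ is nondecreasing, there is $u\in[0,1]$ with $wg\le1$ on $(0,u)$ and $wg\ge1$ on $(u,1)$. Then
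$$\int_0^1\min\{wg,1\}=w\int_0^ug+(1-u)\ \ge\ w\int_0^ug_0+(1-u)\ \ge\ \int_0^1\min\{wg_0,1\}.$$
Take $w=\sqrt{2\pi}\,\xi^+$ and take expectations. Since $\sqrt{2\pi}\,g_0(t)=\sqrt t/\kappa$, this and (A1) give the claim.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Take one resource with $x_0=\kappa<1$, and two sources with one edge each. Both edges consume one unit of the resource per unit of flow, and their prices are $1$ and $\varepsilon$. Let $G$ be a stationary Ornstein–Uhlenbeck process with mean $0$ and covariance $e^{-|s-t|}$, and set
$$\Lambda_{1,t}=(\varepsilon+\sqrt t\,G_{t/\varepsilon})^+,\qquad\Lambda_{2,t}=1 .$$
Assumption 2.1 holds with constant means.

Fix a path and a time $t<1$, and let $\delta$ be as in the proof of Lemma 3.1. By that lemma, for large $N$ the resource is still in stock at $t$. Whenever $b_\tau\le1$ at a grid time $\tau$, the plan consumes at rate exactly $b_\tau$, because source 2 can fill any spare capacity. Actual consumption is then at rate at least $b_\tau-2\delta$, so
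$$b_s\le b_\tau+\frac{2\delta(s-\tau)}{1-t}\qquad\big(\tau\le s\le\min\{\tau+1/N,\,t\}\big).$$
Once $N$ is large enough that $\kappa+2\delta/(1-t)\le1$, induction gives $b_s\le\kappa+2\delta/(1-t)$ for all $s\le t$.

The planned flow from source 1 is at most $\min\{\Lambda_{1,d(t)},b_{d(t)}\}$, and source 2 earns at rate at most $\varepsilon$. Hence
$$\limsup_Nr^N_t\le\min\{\Lambda_{1,t},\kappa\}+\varepsilon\le\min\{\sqrt t\,G^+_{t/\varepsilon},\ \kappa\}+2\varepsilon .$$
The rates $r^N_t$ are dominated by the integrable function $\Lambda_{1,t}+1$. The reverse Fatou lemma therefore gives
$$\limsup_N\mathbb EJ^R_N\le\kappa c^*+2\varepsilon .$$

The clairvoyant earns at least $\min\{Y_\varepsilon,\kappa\}$, where $Y_\varepsilon=\int_0^1\sqrt t\,G^+_{t/\varepsilon}\,dt$ has mean $\kappa$. For $s\ne t$, the covariance of $G^+_{s/\varepsilon}$ and $G^+_{t/\varepsilon}$ tends to $0$ with $\varepsilon$. By bounded convergence, $\operatorname{Var}Y_\varepsilon\to0$. Thus
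$$\mathbb EJ^{UB}\ge\kappa-\sqrt{\operatorname{Var}Y_\varepsilon}\longrightarrow\kappa ,$$
and letting $\varepsilon\to0$ shows that the infimum is at most $c^*$. □

To evaluate $c^*$, note that $\int_0^1\min\{\sqrt t\,w/\kappa,1\}\,dt$ equals $2w/(3\kappa)$ for $0\le w\le\kappa$ and $1-\kappa^2/(3w^2)$ for $w>\kappa$. Integrating against the normal density gives
$$c^*=1-\Big(1+\frac1{9\pi}\Big)e^{-1/(9\pi)}+\Big(1+\frac2{27\pi}\Big)\mathbb P(\xi>\kappa)\approx0.405 .$$

**Appendix B. Proof for §4**

PROOF OF THEOREM 4.1. The claim is trivial for $\beta=1$, so let $\beta<1$. Fix a path and a time $t<1$. Write $x^R$ and $r^N$ for the inventory and revenue rate of the scheme of §3.1 running alone.

The mean of a Gaussian process with continuous paths is continuous. Hence the flow generated by $\hat z^D$ on edge $e$ converges, uniformly in $s$, to $z^D_e\min\{\lambda_{i(e),s},\Lambda_{i(e),s}\}$. By the choice of $z^D$, this flow consumes at most $x_0+o(1)$ in total.

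If $x_{k,0}>0$, Lemma 3.1(i) gives $x^R_{k,t}\ge(1-t)x_{k,0}/2$ for large $N$. The inventory of the mixed scheme then satisfies
$$x_{k,t}\ \ge\ x_{k,0}-(1-\beta)(x_{k,0}-x^R_{k,t})-\beta x_{k,0}-o(1)\ =\ (1-\beta)x^R_{k,t}-o(1),$$
which is positive for large $N$. So every edge that uses only initially stocked resources is open at $t$. These edges include all those that contribute to $r^N_t$. Because $\bar\lambda>0$, they also include all those with $z^D_e>0$. By Lemma 3.1(ii), the lower limit of the mixed scheme's revenue rate at $t$ is at least
$$(1-\beta)V(\Lambda_t)+\beta\sum_ep_ez^D_e\min\{\lambda_{i(e),t},\Lambda_{i(e),t}\}.$$

Put $\mu_i=\int_0^1\sigma_{i,t}\,dt/\sqrt{2\pi}$. We have $\Lambda_t\ge(\bar\Lambda_t-\lambda_t)^+$. The derivation of (4) applies to the latter process, using Lemma 2.1 with $\lambda=0$, and gives $\int_0^1\mathbb EV(\Lambda_t)\,dt\ge cV(\mu)$. Also, $\Lambda_{i,t}\ge\lambda_{i,t}$ with probability at least $1/2$. Fatou's lemma now yields
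$$\liminf_N\mathbb EJ^\beta_N\ \ge\ (1-\beta)c\,V(\mu)+\frac\beta2V(\bar\lambda).$$

Finally, $m\le\bar\lambda+\mu$, so (3) gives
$$\mathbb EJ^{UB}\le V(\bar\lambda+\mu)\le V(\bar\lambda)+V(\mu).$$
The last inequality follows by splitting the flow out of each source $i$ in the proportion $\bar\lambda_i:\mu_i$. Comparing the last two displays proves the theorem. □
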